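# Learning the C-CLASSIC Description Logic: The Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examples are needed to pac-learn the description logic C-CLASSIC. For targets of size $n_t$ and examples of size $n_e$, the bound stated by Cohen and Hirsh grows faster than linearly in $n_e$. We first give a polynomial-time learner that outputs a C-CLASSIC description and uses $O((n_t\ln n_e\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon)$ examples. We then show that the optimal sample complexity is $\Theta((n_t\ln n_e+\ln\frac1\delta)/\epsilon)$, for targets of size up to exponential in $n_e$. This number of examples suffices in polynomial time if the hypothesis may be a vote of descriptions. Finally, we show that a polynomial-time learner confined to a single description cannot in general avoid the extra factor $\ln\frac1\epsilon$, unless NP = RP.

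## 1 INTRODUCTION

Description logics represent a class of objects by nested restrictions on the objects and their relatives. C-CLASSIC is one such logic, and has been used in practical systems. Cohen and Hirsh [1994, Theorem 2] stated that their algorithm LCSLearn pac-learns it from

$$O\left(\frac{n_t+n_e}{\epsilon}\ln\frac{n_t+n_e}{\sqrt\delta}+\frac{n_e}{\epsilon}\ln\frac1\epsilon\right)\tag{1}$$

examples, where $n_t$ bounds the size of the target and $n_e$ the size of an example.

The dependence on $n_e$ matters, because examples are often much larger than targets. For instance, an example obtained by unfolding a knowledge base around an individual can have size exponential in the depth of the unfolding.

In this paper we make the dependence logarithmic, and show that this is best possible. Write $d=n_t\ln n_e$.

- A polynomial-time algorithm that outputs one description learns from $O((d\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon)$ examples (Theorem 1).
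- The optimal sample complexity is $\Theta((d+\ln\frac1\delta)/\epsilon)$ whenever $17\le n_t\le 2^{n_e/32}$. It is attained in polynomial time by a vote of descriptions, and with unrestricted time by a single description (Theorem 2).

The second bound is never of larger order than (1). The first is of smaller order whenever $d=o(n_e)$, but for large targets it can exceed (1) by a factor of order $\ln\frac1\epsilon$. This excess is unavoidable in general. We show that LCSLearn does not in fact meet (1), and that unless NP = RP no polynomial-time learner that outputs a single description does (Theorem 3).

## 2 BACKGROUND

### 2.1 DESCRIPTION LOGICS

C-CLASSIC descriptions are built from primitives, roles and individuals with the constructors `AND`, `ALL`, `AT-LEAST`, `AT-MOST`, `FILLS`, `ONE-OF`, `MIN` and `MAX`. The universal and empty descriptions are `THING` and `NOTHING`. The supply of names is unbounded, and all names and numbers have finite encodings.

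Following Cohen and Hirsh, we assume that targets and examples are given as *canonical description trees*, in which implied restrictions have been made explicit.

- A vertex has a label $(dom,prim,mn,mx)$, giving its `ONE-OF` set, its primitives and its numerical limits.
- An edge has a label $(r,least,most,fillers)$, giving a role, bounds on its number of fillers, and its required fillers. The subtree below the edge is the `ALL` restriction on $r$. Edges leaving one vertex have distinct roles.
- `NOTHING` is a leaf with $dom=\emptyset$, and no other vertex has empty $dom$. In particular, `(AT-MOST 0 r)` is an edge to such a leaf.

The *size* of a tree counts its vertices, its edges, the symbols and numbers in its labels, and the elements of the sets in its labels. Apart from set elements, the root thus contributes at most 4, and any other vertex together with its incoming edge at most 8.

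### 2.2 REASONING IN C-CLASSIC

Subsumption is tested by comparing corresponding labels. It will help to give the labels coordinates.

A *path* is a finite sequence of roles, and we identify each vertex with the path leading to it. A *slot* is a path $w$ followed by one *field*. The fields are $dom$, $mn$, $mx$, the primitives, and the tuples $(least,r)$, $(most,r)$ and $(fills,r,I)$. Paths and slots are both called *addresses*. They form an infinite tree under the prefix order, with the slots as leaves. An address counts as a prefix of itself, and lists of addresses are ordered lexicographically.

A tree $x$ is *blocked* at $w$ if some prefix of $w$ is a `NOTHING` leaf of $x$. The *value* $x(s)$ of a slot $s=w\cdot f$ is $\bot$ if $x$ is blocked at $w$. Otherwise it is the restriction that $x$ places on $f$ at $w$, or $\top$ if there is none. Values are ordered with stronger restrictions lower. For $dom$ slots this is inclusion of finite sets, with $\bot=\emptyset$ and with $\top$ above them all. For every other slot the order is a chain. The subsumption test is then

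$$c\text{ subsumes }x\iff x(s)\le c(s)\text{ for all slots }s.$$

This is the structural test of CLASSIC, with `MIN` and `MAX` compared as interval endpoints, and it is what "subsumes" means throughout. Borgida and Patel-Schneider [1994] give its semantic justification.

A *test* is a pair $(s,\theta)$ with $\theta\ne\top$, and $x$ *passes* it if $x(s)\le\theta$. Each test is expressed by one restriction inside nested `ALL`s, and an `AND` of tests subsumes exactly the trees that pass them all. The *cost* of a test is $\max(1,|\theta|)$ for a $dom$ slot, and 1 otherwise.

Call a value *proper* if it is neither $\bot$ nor $\top$. Let $E(x)$ consist of the vertices of $x$ and the slots where $x$ has a proper value. This set is closed under prefixes, and $|E(x)|$ is at most the size of $x$. The definitions give the following property.

> **(∗)** Let $u\notin E(x)$ be an address with parent $v$. Then $x$ has the same value on all slots with prefix $u$. This value is $\bot$ if $x$ is blocked at $v$, and $\top$ otherwise.

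### 2.3 PAC-LEARNABILITY

We use Cohen and Hirsh's version of the model of Valiant [1984]. Examples are trees of size at most $n_e$, drawn independently from an unknown distribution $P$. An example is positive if it is subsumed by the target $c$, which has size at most $n_t$. A description *accepts* the examples it subsumes and *rejects* the others.

With probability at least $1-\delta$, the learner must output a hypothesis that disagrees with $c$ on a set of probability at most $\epsilon$. Its *sample complexity* is the sample size from which this holds for all $c$ and $P$. The hypothesis must be a C-CLASSIC description unless we say otherwise.

We assume $n_e\ge3$ and $\epsilon,\delta\le\frac12$, and treat the sample as a sequence; an unordered sample can be shuffled first. Learners are given $n_t,n_e,\epsilon,\delta$, although we will see that Theorem 1 does not require this.

### 2.4 RELEVANT PREVIOUS RESULTS

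We know of no previous improvement of (1). Frazier and Pitt [1996] learn all of CLASSIC, but they use membership queries. Bounded fitting [ten Cate *et al.*, 2023; Funk *et al.*, 2026] gives sample-efficient learners for other description logics, from a different kind of example and without a polynomial time bound. Küsters and Borgida [2001] observed that early algorithms for the least common subsumer (LCS) mishandle inconsistency.

The closest technique is due to Haussler [1988]. He learns conjunctions of constraints on a fixed list of attributes by tightening each constraint on the positive examples, and then covering the negative examples greedily. Cohen and Hirsh use a similar covering step in their experiments, without a sample bound. Logarithmic dependence on the number of irrelevant Boolean attributes is also obtained by Littlestone [1988] and, for infinite attribute spaces, by Blum, Hellerstein and Littlestone [1991].

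We follow Haussler's plan, and use the familiar idea that a positive example lists the attributes worth considering. In C-CLASSIC, however, one positive example does not suffice, since it satisfies infinitely many restrictions wherever it is blocked. Also, a direct counting argument charges about $\ln(n_e/\epsilon)$ for each test selected. The guides and prices of Section 3 address these two problems.

We will use four published results.

**Fact 1** [Vapnik and Chervonenkis, 1971]. *For each $\gamma>0$ there is a constant $C_\gamma$ with the following property. In a class of VC-dimension at most $V$, where $V\ge1$, the frequencies of all sets on $C_\gamma(V+\ln\frac1\delta)$ or more independent examples are within $\gamma$ of their probabilities, with probability at least $1-\delta$.*

**Fact 2** [Ehrenfeucht *et al.*, 1989]. *For $\epsilon\le\frac18$ and $\delta\le\frac1{100}$, learning a class of VC-dimension $V\ge2$ takes $\Omega((V+\ln\frac1\delta)/\epsilon)$ examples, whatever the form of the hypothesis.*

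**Fact 3** [Larsen and Ritzert, 2022, Theorem 1 and the remark after it]. *Suppose a polynomial-time learner outputs hypotheses from a class of VC-dimension $V$, and for every target and distribution has error at most $\frac12-\gamma$ with probability at least $\frac12$. Then there is a polynomial-time learner with sample complexity $O((V/\gamma^2+\ln\frac1\delta)/\epsilon)$. It outputs a majority of weighted majorities of such hypotheses.*

**Fact 4** [Dinur and Steurer, 2014, Corollary 1.5]. *It is NP-hard to approximate set cover within a factor $\frac12\ln\sigma$, where $\sigma$ is the size of the instance.*

## 3 C-CLASSIC IS LEARNABLE FROM FEW EXAMPLES

LCSLearn forms the LCS of the positive examples. It then deletes the `ONE-OF` sets with more than $l$ elements, for the least $l$ that leaves the hypothesis consistent. Two examples show that this retains too much.

First, take roles $r_0,\ldots,r_n$ and the target $(\texttt{ALL}\ r_0\ (\texttt{ONE-OF}\ I_0\ldots I_n))$. Every example gives each role a `ONE-OF` set, which is $\{I_0\}$ unless specified otherwise. One negative example, of probability $\frac12$, gives $r_0$ a new individual. The remaining probability is spread evenly over $n^2$ positive examples $x_{ij}$, for $1\le i,j\le n$. Here $x_{ij}$ gives $r_0$ the target's set, and gives $r_j$ the set $\{I_0,I_i\}$.

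Once both labels have been seen, LCSLearn must take $l=n+1$. It therefore deletes nothing, and rejects every unseen $x_{ij}$. After $n^2/2$ examples its error is still at least $\frac14$, although (1) is $O(n\ln n)$ for constant $\epsilon$ and $\delta$. (The published proof bounds the changes to one $dom$ label, but does not sum over the labels.)

The second example uses a construction that we will need again. For $w\in\{a,b\}^D$ and a set $y$ of primitives, let $w[y]$ be the following tree. It contains the path $w$, whose last vertex carries $y$, and at each earlier vertex the other role leads to `NOTHING`. Its size is at most $16D+4+|y|$, and it is blocked at every path in $\{a,b\}^D$ except $w$.

Let the target be `THING`, and let $P$ be uniform over the trees $w[\emptyset]$. For each unseen $w$, the description $\texttt{ALL}\ w\ \texttt{NOTHING}$ subsumes the whole sample, so the LCS rejects $w[\emptyset]$. LCSLearn thus needs $2^{\Omega(n_e)}$ examples.¹

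> ¹ This assumes the true LCS. The procedure in Figure 2 of [Cohen and Hirsh, 1994] fails differently. On `(ALL a NOTHING)` and `(ALL a (ALL a p))` it returns `THING`. If the second description is the target and `THING` is a negative example, LCSLearn then aborts.

We will instead keep a restriction only when the negative examples justify it.

Let $A$ be a sequence of labeled examples. The *guide* of a path $v$ is the first positive example in $A$ that is not blocked at $v$. If $v$ has guide $x$, the *successors* of $v$ are its children in $E(x)$. If $v$ has no guide, its only successor is $v\cdot dom$. In either case there are at most $n_e$ successors.

For a slot $s$, let $\theta_s$ be the least upper bound of $x(s)$ over the positive examples in $A$, or $\bot$ if there are none. Call $s$ a *candidate* if it can be reached from the root through successors and $\theta_s\neq\top$. We identify a candidate with the test $(s,\theta_s)$. All positive examples in $A$ pass all candidates. At most $2(|A|n_e+1)$ addresses can be reached, so the candidates can be listed in polynomial time.

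The subroutine COVER takes an integer $k$ and a batch of $q$ negative examples. An address is *heavy* if it lies in $E(x)$ for at least $q/(8k)$ members $x$ of the batch, and *light* otherwise. The heavy addresses include the root, are closed under prefixes, and number at most $8kn_e$. The *price* of a candidate is its cost plus the number of its light prefixes. COVER repeatedly selects the candidate that rejects the most not-yet-rejected members of the batch per unit price. It stops once at least $3q/4$ members are rejected.

The algorithm COVERLEARN has parameters $k=n_t$, $J=\lceil\log_2\frac2\epsilon\rceil$ and $q=\lceil C(k\ln n_e+\ln\frac J\delta)\rceil$, where $C$ is a large absolute constant. It proceeds in three steps.

1. Split the sample into halves $A$ and $B$. Compute the candidates from $A$, and let $h=\texttt{THING}$.
2. Do the following $J$ times. Read on in $B$ until $q$ further negative examples accepted by $h$ have been found. Run COVER on this batch, and conjoin the selected tests to $h$. If $B$ runs out, go to Step 3.
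3. Return $h$.

Our first main result is the following.

**Theorem 1** *COVERLEARN runs in polynomial time and pac-learns C-CLASSIC with sample complexity*

$$O\left(\frac{n_t\ln n_e}{\epsilon}\ln\frac1\epsilon+\frac1\epsilon\ln\frac1\delta\right),$$

*for any number of primitives, roles and individuals. Its hypothesis is a conjunction of $O(n_t\ln\frac1\epsilon)$ tests.*

**Proof:** We begin with four lemmas. The first shows that a few candidates can stand in for the target.

**Lemma 1** *For every $A$ there is a set $T$ of candidates such that every negative example of $c$ fails some member of $T$. The members of $T$ have total cost at most $k$, and at most $2k$ distinct prefixes in all.*

*Proof.* The target is the conjunction of the tests $(s,c(s))$ with $c(s)$ proper, and the tests $(w\cdot dom,\emptyset)$ for its `NOTHING` leaves $w$. Their total cost is at most $k$.

Take one such test $(s,\theta)$, and walk from the root towards $s$. If the current path has a guide $x$, then $x(s)\le\theta<\top$. By (∗) the next address lies in $E(x)$, so it is a successor. The walk can therefore end in only two ways.

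- It reaches $s$. Then $\theta_s\le\theta$, so $s$ is a candidate. Put it in $T$.
- It reaches a path $v$ with no guide. Then $(v\cdot dom,\emptyset)$ is a candidate, and only trees blocked at $v$ pass it. Put it in $T$.

In both cases the chosen candidate implies $(s,\theta)$ and costs no more. Finally, $|T|\le k$, and every strict prefix of a member of $T$ is a vertex of $c$. □

**Lemma 2** *The candidates selected by COVER have total price at most $24k$.*

*Proof.* Group the light members of $T$ by their shortest light prefix. Let $T'$ contain one member of each group, and all heavy members of $T$. No two members of $T'$ share a light prefix, so the price of $T'$ is at most $k+2k=3k$.

Suppose a member $x$ of the batch passes all of $T'$. It fails some member of $T$, which belongs to a group with shortest light prefix $u$. Thus $x$ passes one test with prefix $u$ and fails another, and (∗) gives $u\in E(x)$. There are at most $k$ such addresses $u$, and all are light. Hence at most $q/8$ members of the batch pass $T'$.

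Whenever COVER makes a selection, more than $q/4$ members remain, and more than $q/8$ of these fail $T'$. Some member of $T'$ therefore rejects at least $q/(24k)$ of them per unit price, and so does the selected candidate. At most $q$ members are rejected in all, which gives the bound. □

Let $\mathcal H_K$ be the class of all conjunctions of tests of total cost at most $K$. Their paths may have any length.

**Lemma 3** *On examples of size at most $n_e$, the class $\mathcal H_K$ has VC-dimension $O(K\ln n_e)$.*

*Proof.* Fix examples $x_1,\ldots,x_M$ with $M\ge K$. Each $x_i$ supplies at most $n_e$ *tokens*, of three kinds:

- its vertices;
- the pairs $(s,x_i(s))$, for its proper values outside $dom$ slots;
- the pairs $(s,I)$, for the individuals $I$ in its proper $dom$ values.

Take a conjunction in $\mathcal H_K$, and merge tests on the same slot, which does not raise the cost. We record the behavior of each test $(s,\theta)$ on the examples as follows.

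If only examples with value $\bot$ pass, record the longest prefix $v$ of $s$ that is a vertex of some example. The passing examples are exactly those blocked at $v$. Otherwise, if $s$ is not a $dom$ slot, record the token of the largest passing value. If $s$ is a $dom$ slot, record all tokens $(s,I)$ with $I\in\theta$; there is at least one.

The resulting set of at most $K$ tokens determines the labels of all the examples. So there are at most $(eMn_e/K)^K$ labelings. If the examples are shattered, then $z=M/K$ satisfies $2^z\le ezn_e$, and hence $z=O(\ln n_e)$. □

The last lemma is the stable compression argument of Bousquet *et al.* [2020], with a union bound over side information. Fix maps $R_1,\ldots,R_\Lambda$ from labeled sequences to descriptions. Call $h$ *$K$-recoverable* from $A$ if, for some $i$ and some set $W$ of at most $K$ positions, $R_i(A')=h$ for every subsequence $A'$ of $A$ that retains $W$.

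**Lemma 4** *Let $A$ consist of $m\ge2K$ independent examples. With probability at least $1-\delta$, every $K$-recoverable $h$ with no errors on $A$ has error at most*

$$\gamma=\frac4m\left(K\ln4+\ln\frac\Lambda\delta\right).$$

*The same holds if only false negatives are counted as errors.*

*Proof.* Cut $A$ into $2K$ blocks, each of length at least $m/(4K)$. Any $W$ lies within some $K$ blocks. Every recoverable $h$ is therefore obtained by applying some $R_i$ to some $K$ blocks, and there are at most $\Lambda4^K$ such choices.

For a fixed choice, the hypothesis is independent of the remaining examples, which number at least $m/4$. The probability that its error exceeds $\gamma$ while it errs on none of them is at most $e^{-\gamma m/4}=\delta/(\Lambda4^K)$. The argument applies to either notion of error. □

We now bound the two kinds of error in turn.

*False positives.* Condition on $A$, and for the moment let $B$ be infinite. Let $\mu_j$ be the probability of a false positive at the start of round $j$, and suppose $\mu_j>\epsilon/2$. Given the past, the batch is an independent sample from $P$ conditioned on being a false positive.

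By Lemma 2, the conjunction selected in this round lies in $\mathcal H_{24k}$, and it accepts at most a quarter of the batch. By Lemma 3 and Fact 1 with $\gamma=\frac14$, we have $\mu_{j+1}\le\mu_j/2$ except with probability $\delta/(4J)$. By a Chernoff bound, the round reads at most $\lceil 2q/\mu_j\rceil\le3q/\mu_j$ examples, except with probability $e^{-q/4}\le\delta/(4J)$.

With probability at least $1-\delta/2$, both statements hold in all rounds that start with $\mu_j>\epsilon/2$. The false positive probability then falls to $\epsilon/2$ within $J$ rounds. Summing a geometric series, these rounds read at most $12q/\epsilon$ examples. Later rounds cannot add false positives, so $|B|\ge12q/\epsilon$ suffices.

*False negatives.* Now condition on $B$. We will show that $h$ is recoverable from $A$ using a small family of maps.

The *anchor* of a selected candidate is its longest heavy prefix in the round that selects it. We encode the selections of one round in two parts.

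The first part is the multiset of the ranks of the anchors in the list of heavy addresses. At most $24k$ candidates are selected, so the number of possibilities is at most

$$\binom{8kn_e+24k}{24k}\le\bigl(e(n_e/3+1)\bigr)^{24k}\le(2n_e)^{24k}.$$

The second part is a word. Taking the candidates in order of anchor, write the successor indices that lead from the anchor to the candidate, followed by a separator. A candidate contributes at most its price in symbols. After padding with separators, we have one of $(n_e+1)^{24k}$ words.

A *program* $\pi$ is a sequence of $J$ such codes, with empty selections for rounds that are not run. There are $\Lambda\le(2n_e)^{48kJ}$ programs. Define $R_\pi(A')$ by running COVERLEARN with halves $A'$ and $B$, but decoding each selection from $\pi$ instead of calling COVER. Successors and the values $\theta_s$ are computed from $A'$. If decoding fails, the result is `THING`. These maps depend on $B$ but not on $A$.

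Let $\pi$ be the program of the actual run. For each selected candidate $s$, put two kinds of example into $W$:

- the guide, if there is one, of the parent of each light prefix of $s$;
- positive examples whose values at $s$ have least upper bound $\theta_s$. One example per individual suffices for a $dom$ slot, and one example suffices otherwise.

Each candidate contributes at most its price, so $|W|\le24kJ$.

Let $A'$ be a subsequence that retains $W$. Each retained guide is still the first positive example not blocked at its path, and a path without a guide still has none. The selected values $\theta_s$ are also unchanged. By induction on the rounds, $R_\pi(A')$ draws the same batch from $B$ as the actual run, finds the same heavy addresses, and decodes the same tests. Thus $h$ is $24kJ$-recoverable.

Since $h$ accepts all positive examples in $A$, Lemma 4 applies. With probability at least $1-\delta/2$, its false negative probability is at most $\epsilon/2$, once $|A|$ is a sufficiently large multiple of $(kJ\ln n_e+\ln\frac1\delta)/\epsilon$.

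The requirements on $|A|$ and $|B|$ together give the stated sample complexity. Lemma 2 bounds the number of tests, and every step takes polynomial time. ■

Like LCSLearn, the algorithm can be run without knowing the parameters. The proof remains valid if $k$, $J$ and then $q$ are rounded up to powers of two. Given $m$ examples, try all triples of powers of two up to $m$ on one half of the sample. Return the hypothesis that minimizes $\log_2(kqJ)$ plus its number of errors on the other half.

To analyze this, allot failure probability $\delta/(8kqJ)$ to each triple; these sum to at most $\delta$. By Chernoff bounds, each error count and its expectation are then at most twice each other plus $O(\ln(kqJ/\delta))$. Comparison with the correct triple shows that the chosen hypothesis has error $O(\epsilon)$. So Theorem 1 holds with a larger constant.

## 4 THE OPTIMAL SAMPLE COMPLEXITY

The factor $\ln\frac1\epsilon$ in Theorem 1 arises from conjoining the output of $J$ rounds. It can be removed either by voting or by searching exhaustively, and what remains is necessary.

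**Theorem 2** *Let $m^*=(n_t\ln n_e+\ln\frac1\delta)/\epsilon$.*

1. *C-CLASSIC is learnable from $O(m^*)$ examples in polynomial time, with a majority of weighted majorities of descriptions as the hypothesis.*
2. *It is learnable from $O(m^*)$ examples with a single description as the hypothesis, if time is unrestricted.*
3. *If $17\le n_t\le2^{n_e/32}$, $\epsilon\le\frac18$ and $\delta\le\frac1{100}$, then every learner needs $\Omega(m^*)$ examples, whatever its running time and hypotheses.*

**Proof:** Let $k=n_t$. For the first part we construct a weak learner. Given a sample, compute its candidates and run COVER on its negative examples, returning `THING` if there are none. Lemma 2 holds for any batch, so the result lies in $\mathcal H_{24k}$. It errs on at most a quarter of the sample. By Lemma 3 and Fact 1, a sample of size $O(k\ln n_e)$ gives error at most $\frac38$ with probability at least $\frac12$. Now apply Fact 3 with $\gamma=\frac18$ and $V=O(k\ln n_e)$.

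For the second part, compute the candidates from the whole sample. Search for a set of candidates that rejects all negative examples, has cost at most $k$, and has at most $2k$ prefixes. Lemma 1 shows that one exists, and its conjunction is consistent with the sample.

A depth-first traversal of the prefixes is described by at most $4k$ symbols, each a successor index or an instruction to move up. Let $W$ contain the guides of the paths visited, and the examples that determine the selected values $\theta_s$. As in Theorem 1, the traversal yields the same hypothesis from every subsequence that retains $W$. Lemma 4 applies with $K=3k$ and $\ln\Lambda=O(k\ln n_e)$, and gives the bound.

For the third part, let $L=2^D$ be the largest power of two with $17L\le n_t$, and let $\ell=\lfloor\log_2n_e\rfloor$. Take a primitive $p_z$ for each $z\in\{0,1\}^\ell$, and put $y_i=\{p_z:z_i=1\}$. Consider the $L\ell$ examples $w[y_i]$, for $w\in\{a,b\}^D$ and $1\le i\le\ell$. Each has size at most

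$$16D+4+2^{\ell-1}\le16\log_2n_t+n_e/2\le n_e.$$

Given any labeling of these examples, let $z(w)$ list the labels of $w[y_1],\ldots,w[y_\ell]$. Let $c$ be the conjunction of $\texttt{ALL}\ w\ p_{z(w)}$ over all $w$. This is a complete binary tree with one primitive at each leaf, so its size is at most $17L\le n_t$.

The example $w[y_i]$ is blocked at every other leaf of this tree. Hence $c$ subsumes it exactly when $p_{z(w)}\in y_i$, that is, exactly when its label is 1. The VC-dimension is thus at least $L\ell\ge(n_t/34)\lfloor\log_2n_e\rfloor$, and Fact 2 completes the proof. ■

This lower bound separates C-CLASSIC from propositional conjunctions. For a conjunction of primitives, one positive example leaves only $n_e$ primitives in play, so the VC-dimension is $O(n_e)$ however large the target is. With blocking, each leaf of the target poses a separate problem, and the factor $\ln n_e$ persists even when $n_t$ far exceeds $n_e$.

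## 5 THE COST OF A SINGLE DESCRIPTION

It remains to ask whether one learner can combine the first two parts of Theorem 2, or at least meet (1). Consider $n_t=n_e=n$, $\epsilon=1/n$ and $\delta=\frac14$. Here (1) and $m^*$ are both $O(n^2\ln n)$, while Theorem 1 gives $O(n^2\ln^2n)$.

We show that Theorem 1 is tight at this setting. The proof combines the trees $w[y]$ with the standard encoding of set cover as a conjunction [Haussler, 1988]. Gaps in sample complexity based on NP-hardness were obtained for specially constructed classes by Blanc *et al.* [2025].

**Theorem 3** *Unless NP = RP, no polynomial-time learner that outputs a single description has sample complexity at most $10^{-6}n^2\ln^2n$ at the setting above for all large $n$. In particular, no such learner meets (1).*

**Proof:** Suppose there is such a learner. Take a set cover instance $S_1,\ldots,S_N\subseteq U$ of size $\sigma\ge\max(N,|U|)$, with $\sigma$ large. We run the following construction for each $k\le N$ and keep the smallest cover found. In the analysis, $k$ is the size of an optimal cover.

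Put $n=\sigma^3$ and $m=\lceil10^{-6}n^2\ln^2n\rceil$. Let $L=2^D$ be the largest power of two with $17Lk\le n$. Choose a power of two $\rho$ with

$$\frac{L\ln\sigma}{8m}\le\rho\le\frac{L\ln\sigma}{4m}.$$

Give each set $S_j$ its own *group* of $\sigma$ primitives. For each $w\in\{a,b\}^D$ and each group, choose one primitive uniformly and independently to be *true* at $w$. The others are *decoys* at $w$.

An example is a tree $w[y]$, with $w$ uniform and with each label equally likely.

- For a negative example, choose $u\in U$ uniformly. Let $y$ be the union of the groups of the sets that do not contain $u$.
- For a positive example, let $y$ contain all primitives true at $w$, and each decoy independently with probability $1-\rho$.

These examples have size at most $16D+4+\sigma^2\le n$, and can be generated without knowing a cover. They are labeled correctly by the target that requires, at each $w$, the true primitives of the sets in an optimal cover. This target has size at most $16L+Lk\le n$. Run the learner on $m$ examples, obtaining $h$.

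For fixed $w$, the trees $w[y]$ differ only in their primitives at $w$. So either $h$ rejects all of them, in which case we put $Q_w=\emptyset$, or it accepts exactly those with $y\supseteq Q_w$, for a set $Q_w$ that can be read from $h$. Let $C_w$ consist of the sets whose groups meet $Q_w$. The construction returns the smallest $C_w$ that covers $U$, if there is one.

We first show that $h$ must use many decoys. Say that a primitive *survives* at $w$ if it occurs in every sampled positive example with path $w$. By Chernoff bounds, with probability $1-o(1)$ each $w$ has at most $m/L$ positive examples. Given these counts, the decoys survive independently, each with probability at least

$$(1-\rho)^{m/L}\ge e^{-2\rho m/L}\ge\sigma^{-1/2}.$$

By Chernoff bounds again, with probability $1-o(1)$ every group has at least $\sqrt\sigma/2$ survivors at every $w$.

Condition on such a sample and on the learner's random choices. All choices of true primitives among the survivors give the sample the same likelihood. Each true primitive is therefore uniform among the survivors of its group.

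For each group that meets $Q_w$, take its first member in $Q_w$ as a representative. A representative is true with probability at most $2/\sqrt\sigma$. Call $w$ *lucky* if more than half of its representatives are true. By Markov's inequality, each $w$ is lucky with probability at most $4/\sqrt\sigma$. A second application shows that, with probability $1-o(1)$, fewer than half of the paths are lucky.

Suppose also that $h$ has error at most $1/n$. Then at least half of the paths have conditional error at most $2/n$, so one of them is not lucky. At this $w$, the error conditioned on either label is at most $4/n<1/|U|$. Hence $h$ accepts some positive examples at $w$ and rejects all negative ones, which means that $C_w$ is a cover.

Moreover, $Q_w$ contains at least $|C_w|/2$ decoys, so $1-e^{-\rho|C_w|/2}\le4/n$. Using $L>n/(34k)$, we obtain

$$|C_w|\le\frac{16}{\rho n}\le\frac{128\,m}{nL\ln\sigma}\le\frac{4352\,km}{n^2\ln\sigma}<\frac k2\ln\sigma.$$

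The construction runs in polynomial time and finds such a cover with probability at least $\frac34-o(1)$. By Fact 4, NP ⊆ BPP, and therefore NP = RP. ■

## 6 CONCLUDING REMARKS

We have shown that the number of examples needed to learn C-CLASSIC is linear in the size of the target and logarithmic in the size of the examples. The optimal bound is attained in polynomial time by voting. A single description can be found in polynomial time with a further factor of $\ln\frac1\epsilon$, and this factor cannot be removed in general unless NP = RP.

The upper bounds hold for all sizes of targets and examples, while the lower bounds are more limited. Theorem 2 does not settle targets larger than $2^{n_e/32}$. Theorem 3 treats one relation between the parameters, which leaves room for better polynomial-time learners elsewhere.

## References

(Blanc *et al.*, 2025) G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

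(Blum, Hellerstein and Littlestone, 1991) A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. In *Proceedings of COLT*, 1991.

(Borgida and Patel-Schneider, 1994) A. Borgida and P. F. Patel-Schneider. A semantics and complete algorithm for subsumption in the CLASSIC description logic. *Journal of Artificial Intelligence Research*, 1, 1994.

(Bousquet *et al.*, 2020) O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of COLT*, 2020.

(Cohen and Hirsh, 1994) W. W. Cohen and H. Hirsh. Learning the CLASSIC description logic: theoretical and experimental results. In *Proceedings of KR*, 1994.

(Dinur and Steurer, 2014) I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014. arXiv:1305.1979.

(Ehrenfeucht *et al.*, 1989) A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

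(Frazier and Pitt, 1996) M. Frazier and L. Pitt. CLASSIC learning. *Machine Learning*, 25, 1996.

(Funk *et al.*, 2026) M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.

(Haussler, 1988) D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36, 1988.

(Küsters and Borgida, 2001) R. Küsters and A. Borgida. What's in an attribute? Consequences for the least common subsumer. *Journal of Artificial Intelligence Research*, 14, 2001.

(Larsen and Ritzert, 2022) K. G. Larsen and M. Ritzert. Optimal weak to strong learning. In *Proceedings of NeurIPS*, 2022. arXiv:2206.01563.

(Littlestone, 1988) N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

(ten Cate *et al.*, 2023) B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proceedings of IJCAI*, 2023.

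(Valiant, 1984) L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

(Vapnik and Chervonenkis, 1971) V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.
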